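# Truncated Heavy-Tailed SGD Generalizes from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with injected heavy-tailed noise and gradient clipping is known to avoid narrow minima, and it is observed to improve test accuracy. The existing theory explains the first fact, asymptotically on a fixed landscape, but says nothing about the second. We prove generalization guarantees for overparameterized neural networks trained with cross-entropy and weight decay on $n$ samples.

First, for fully connected ReLU networks of any depth and data separated by a small network, every minimum of width $\rho$ has test error $\tilde O(\rho^{-O(1)}n^{-1/2})$, whatever the input dimension. Second, consider squared-ReLU networks of any depth whose first hidden layer is also connected to the output. From every initialization, truncated heavy-tailed SGD reaches test error $\tilde O(n^{-1/2})$ on separated classes in polynomially many steps. It is also consistent for arbitrary noisy labels. Third, we give an example in which Gaussian noise with the same covariance keeps the test margin error near $1/2$ for exponentially many steps.

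## 1 Introduction

An overparameterized network can fit its training set in many ways, some of which are useless on new data. From an unfavorable initialization, SGD can end at such a solution [5]. The flat-minima hypothesis [4] proposes that good solutions can be recognized by their geometry, so that an optimizer could be designed to reject the others.

Wang and Rhee [1], extending [2], studied one such optimizer: add heavy-tailed noise to the gradient and clip the update. They proved that, as the step size tends to zero, the rescaled iterates converge to a Markov chain on the minima with the widest attraction fields. Their experiments show better test accuracy. Three gaps separate the theorem from the experiments.

1. A wide attraction field is not known to imply a small test error.
2. The limit is taken on a fixed landscape with finitely many isolated minima. It gives no bound on the training time as the sample and the network grow.
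3. The test errors under light and heavy tails have not been compared. In [1, Section 1.2] this is named as missing from the literature.

We address all three for neural networks in which every layer is trained.

- **Characterization: wide minima generalize.** Theorem 3.1 bounds the norm and the test error of a minimum in terms of its width. In a large network, every overfitting minimum is therefore narrow.
- **Control: generalization in polynomial time from every initialization.** Theorem 3.2 bounds the test error of the iterates themselves, with no irreducibility or nondegeneracy assumption on the landscape. Theorem 3.4 proves consistency for arbitrary label distributions.
- **Ablation: the tail of the noise matters.** Theorem 4.1 separates truncated heavy tails from Gaussian noise with the same covariance, on the same data, network, step size and initialization.

### 1.1 Overview of the paper

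Let $M$ be the average magnitude of the derivative of the loss over the training set, and let $\gamma$ be the weight decay. A scaling identity shows that near a critical point the squared norm of the weights is at most about $M/\gamma$. Networks of small norm generalize, so it suffices to bound $M$.

For a wide minimum, we use the fact that most neurons of a large network are almost unused. A scaled copy of a good classifier can be placed on them. This lowers the loss in proportion to $M$ and raises the penalty in proportion to $\gamma$. Width forbids a net gain, so $M/\gamma$ is bounded.

The dynamics needs a different argument. An escape from one bad minimum may lead to a worse one, and the graph of transitions is unknown. We therefore divide time into windows and keep an energy account.

Heavy tails concentrate the noise on a few neurons, so each window contains several unused neurons that receive incoming weights of macroscopic size. Truncation bounds the resulting increase of the objective. If gradient descent dissipates much more than this increase, the window makes progress. Otherwise the new neurons have barely moved, and at some time the gradient is small. The gradient in their output weights then forces $M/\gamma$ to be small. Hence the objective falls in every window until it reaches a level at which all networks generalize.

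Gaussian noise of the same power is spread over all neurons, and weight decay removes it before any neuron becomes useful.

### 1.2 Comparison to Related Works

The metastability theory in [1, 2, 3] gives sharp exit rates on general landscapes but does not involve test error. Stability bounds for heavy-tailed SGD [6] control the generalization gap. Wan et al. [7] prove that heavy-tailed noise makes two-layer networks compressible. Neither line of work shows that the algorithm finds an accurate classifier.

PAC-Bayes bounds [8] use a different notion of flatness, namely that the loss stays small near the solution. We assume only that the objective does not fall below its value at the minimum, which is what a wide attraction field provides.

Using spare neurons to certify optimality is due to Haeffele and Vidal [9], whose regularizer has the same degree of homogeneity as the network. See [21] for the absence of bad basins without a regularizer. With ordinary weight decay and degree above two, bad local minima exist, and Theorem 3.1 bounds their width.

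The closest dynamical result is that of Wei, Lee, Liu and Ma [10], who build on [11]. They resupply neurons through noise and obtain global optimality for 2-homogeneous networks of infinite width. In that setting an infinitesimal useful neuron grows. In ours it is destroyed by weight decay, so there are real barriers, and the width is polynomial. Our example in Section 4 adapts their data distribution.

General guarantees for Langevin dynamics [22] are exponential in the dimension. Analyses near random initialization, such as [12], use margin conditions like our Assumption 2, but do not apply to a network that starts at a bad minimum. We also use random features [13] and the "improve or localize" principle of [14]. The role of unused neurons resembles the recycling heuristics of [15, 16], although our algorithm never identifies or resets a neuron.

Section 2 fixes the setting, Section 3 states the main results, and Section 4 gives the example. All proofs are in the appendices.

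## 2 Notations and Problem Settings

Norms are Euclidean, or Frobenius for matrices. The letter $C$ denotes a constant that depends only on the depth $k$ and the tail index $\alpha$ introduced below. It may change from line to line.

The sample $(x_i,y_i)_{i\le n}$ is drawn independently from a distribution $\mathcal D$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. We write $\operatorname{avg}$ for $n^{-1}\sum_{i\le n}$.

**Networks.** Let $\psi(t)=\max(t,0)^q$ with $q\in\{1,2\}$. There are $k\ge1$ hidden layers with $m$ neurons each:
$$z_0=x,\qquad z_l=\psi(W_lz_{l-1}),\quad l=1,\dots,k.$$
The *plain* and *skip* networks are, respectively,
$$h_\theta(x)=\langle c,z_k\rangle,\qquad h_\theta(x)=\langle c,z_k\rangle+\langle a,z_1\rangle .$$
Here $\theta$ collects all weights. When $k=1$, both terms refer to the usual two-layer network $\langle a,z_1\rangle$. We write $w_j$ for the $j$th row of $W_1$. The plain network is positively homogeneous in $\theta$ of degree
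$$L=1+q+\dots+q^k .$$

With $\ell(r)=\log(1+e^{-r})$ and $0<\gamma\le1/e$, the objective is
$$f(\theta)=\widehat{\mathcal R}(h_\theta)+\frac\gamma2\|\theta\|^2,\qquad \widehat{\mathcal R}(h)=\operatorname{avg}\ell(y_ih(x_i)).$$
Test performance is measured by the risk $\mathcal R(h)=\mathbf E_{\mathcal D}\,\ell(yh(x))$ and by the margin error
$$\operatorname{err}(\theta)=\mathbf P_{\mathcal D}\big(yh_\theta(x)\le1\big).$$
The margin error is an upper bound on the classification error.

**Definition 2.1.** A point $\theta$ is a *$\rho$-wide minimum* if $f(\theta')\ge f(\theta)$ whenever $\|\theta'-\theta\|\le\rho$.

Gradient flow decreases $f$, so a minimum whose attraction field contains this ball is $\rho$-wide. In [1] width is measured by $\mathcal J_b$, the number of jumps of size at most $b$ needed to leave the attraction field. A minimum with $\mathcal J_b\ge2$ is $b$-wide.

**The algorithm.** Let $\varphi_b$ be the projection onto the ball of radius $b\in(0,1]$. Let $E_j\omega$ be the parameter vector with $w_j=\omega$ and all other entries zero. Truncated heavy-tailed SGD is the recursion
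$$\theta_{t+1}=\theta_t+\varphi_b\big(-\eta g_t+\eta\sigma Z_tE_{j_t}\omega_t\big). \tag{2.1}$$
Here:

- $g_t$ is the gradient of $f$ at $\theta_t$ on a uniformly drawn minibatch of any size;
- $Z_t$ is Pareto, with $\mathbf P(Z_t>z)=z^{-\alpha}$ for $z\ge1$ and $\alpha\in(0,2)$;
- $j_t$ is uniform on $\{1,\dots,m\}$;
- $\omega_t$ has a symmetric law $\mu$ on the unit sphere of $\mathbb R^d$.

Given the sample, all these draws are independent. Both $\mu$ and $\theta_0$ may depend on the sample. We describe the noise scale $\sigma$ through
$$N=\frac{\mathbf P(\eta\sigma Z_t\ge b)}{\eta\gamma},$$
the expected number of big jumps during the $1/(\eta\gamma)$ steps over which weight decay acts.

For a measurable function $v$ from the sphere to $[-1,1]$, put
$$G_v(x)=\int v(\omega)\,\psi(\langle\omega,x\rangle)\,\mu(d\omega).$$

**Assumption 1 (Teacher).** Some plain network with the same $k$ and $q$, with $m_*$ neurons per layer and $\|\theta^*\|=1$, satisfies $yh_{\theta^*}(x)\ge\kappa_*>0$ almost surely.

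**Assumption 2 (Random-feature margin).** For some $v$ and some $\kappa\in(0,1]$, we have $y_iG_v(x_i)\ge\kappa$ for all $i$.

The *isotropic setting* is the case where $\mu$ is uniform and the last coordinate of $x$ is a fixed positive constant, which supplies biases. In this setting, suppose the two classes are supported on disjoint compact sets. Then Assumption 2 holds with $\kappa$ depending only on $\mathcal D$ (Lemma A.4).

## 3 Main Results

### 3.1 Characterization of Wide Minima

**Theorem 3.1.** Consider a plain or skip network with $q\in\{1,2\}$. Let Assumption 1 hold, let $\rho\in(0,1]$, and let $m\ge m_*(\gamma\rho\kappa_*)^{-C}$. Then every $\rho$-wide minimum satisfies
$$f(\theta)\le\gamma Q,\qquad Q=\frac{L\,2^{L-1}\log(1/\gamma)}{\kappa_*\,\rho^{L-2}}.$$
If also $\gamma\le n^{-1/2}$, then with probability at least $1-\delta$ every such minimum satisfies
$$\operatorname{err}(\theta)\le CQ^{L/2}\sqrt{\log(2/\delta)/n}.$$

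The bound involves neither $d$ nor $m$. It depends on $\gamma$ only logarithmically, so it remains informative when weight decay is far too weak to prevent memorization.

### 3.2 Control of the Test Error

From now on the network is a skip network with $q=2$. This includes the ordinary two-layer squared-ReLU network. For a sufficiently large constant $C_0=C_0(k,\alpha)$, we choose $\Gamma$ and the parameters of the algorithm so that
$$\Gamma\ge\max\{n,\gamma^{-1},b^{-1}\},\quad m\ge\Gamma^{C_0},\quad \eta\le(\Gamma+\|\theta_0\|)^{-C_0},\quad C_0\kappa^{-4}\log^2\Gamma\le N\le\Gamma. \tag{3.1}$$
The guarantees hold on the set of times
$$\mathcal T=\{t:\ T\le t-t_1\le\Gamma T\},\qquad t_1=\Big\lceil\frac{\log(\Gamma+\|\theta_0\|)}{\eta\gamma}\Big\rceil,\qquad T=\frac{\Gamma^{2L+6}}{\eta}.$$

**Theorem 3.2.** Fix a sample satisfying Assumption 2 and any $\theta_0$, and let (3.1) hold. With probability at least $1-1/\Gamma$ over the algorithm,
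$$f(\theta_t)\le C\gamma N/b\qquad\text{for all }t\in\mathcal T.$$
If $\gamma\le n^{-1/2}$, then outside a set of samples of probability $\delta$ this bound implies
$$\operatorname{err}(\theta_t)\le C(N/b)^{L/2}\sqrt{\log(2/\delta)/n}\qquad\text{for all }t\in\mathcal T.$$

The required number of neurons does not depend on $\theta_0$ or $d$. The number of steps can be taken polynomial in $n$, $1/\gamma$, $1/\kappa$ and $\|\theta_0\|$. Taking $\Gamma=n$, $\gamma=\delta=1/n$, $b=1$ and the smallest permitted $N$ gives the following.

**Corollary 3.3.** In the isotropic setting, suppose the two classes are supported on disjoint compact sets. For all large $n$ and every $\theta_0$, with the parameters just described and with probability at least $1-2/n$,
$$\max_{t\in\mathcal T}\operatorname{err}(\theta_t)\le C\kappa^{-2L}(\log n)^{L+1}n^{-1/2}.$$

Separability can be dropped. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all measurable functions.

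**Theorem 3.4.** In the isotropic setting, let $\mathcal D$ be arbitrary. Take $\Gamma=n$, $\gamma=n^{-1/(2L)}$, $b=1$ and $N=\log^3n$, and choose $m$ and $\eta$ as in (3.1). For any sequence of initializations,
$$\max_{t\in\mathcal T}\mathcal R(h_{\theta_t})\longrightarrow\mathcal R^*\qquad\text{in probability as }n\to\infty.$$

The logistic loss is classification-calibrated [20], so the classification error also tends to the Bayes error.

**Remark (Scope).**

- The dynamical results need the differentiable activation and, for $k\ge2$, the skip connection. Theorem 3.1 needs neither.
- The noise acts on one neuron at a time, at a scale chosen through $N$. The theory in [1] instead uses a fixed noise law with a density on all directions.
- Theorem 3.2 is governed by $\kappa$, which can be much smaller than $\kappa_*$.
- We prove that the iterates enter a sublevel set on which every network generalizes. We do not prove that they converge to a wide minimum.
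- The proof uses truncation, but we do not show that truncation is necessary.
- The polynomial exponents are not optimized.

## 4 An Ablation: Heavy versus Gaussian Tails

Let $\mathsf s$ be uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Set $y=1$ if $\mathsf s=\pm e_1$, and $y=-1$ otherwise. Let $\tau$ be an independent uniform *tag* in $\{1,\dots,n^3\}$, and put
$$x=(\mathsf s,e_\tau)/\sqrt2\in\mathbb R^{2+n^3}.$$
The tag carries no information about the label, but it allows memorization.

We use the two-layer squared-ReLU network with $\gamma=n^{-3}$, $m=n^{C}$ for a large integer $C$, and $\eta=1/m$. In (2.1), let $\mu$ be uniform on $\{\pm x_i\}$. Take $b=1$, $\Gamma=n^3$ and $N=40^4C_0\log^2\Gamma$.

Let $\Sigma$ be the covariance of the truncated noise $\varphi_b(\eta\sigma Z_tE_{j_t}\omega_t)$. We compare (2.1) with
$$\tilde\theta_{t+1}=\tilde\theta_t-\eta\tilde g_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\lambda\Sigma)\ \text{independent}, \tag{4.1}$$
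where $\tilde g_t$ is the minibatch gradient at $\tilde\theta_t$ and $0\le\lambda\le m^{1/12}$. The choice $\lambda=0$ is ordinary SGD, and $\lambda=1$ matches the covariance.

**Theorem 4.1.** With probability tending to one as $n\to\infty$, there is a local minimum $\theta^\circ$ of $f$ with the following properties.

1. It classifies every training point correctly, and its test classification error, counting ties as errors, is at least $\frac12-n^{-2}$.
2. Started at $\theta^\circ$, recursion (4.1) has $\operatorname{err}(\tilde\theta_t)\ge\frac12-n^{-2}$ for all $t\le\exp(m^{1/7})$.
3. Started at $\theta^\circ$, recursion (2.1) has $\operatorname{err}(\theta_t)\le C(\log n)^4n^{-1/2}$ for all $t\in\mathcal T$. These times are polynomial in $n$.

The proof also shows that $\theta^\circ$ is $\rho$-wide with $\rho=\min\{1,\gamma/(2f(\theta^\circ))\}$. Hence, for $L=3$, the first bound of Theorem 3.1 is sharp up to a factor of order $\log(1/\gamma)$.

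---

Appendix A collects facts about the networks, and Appendix B proves Theorem 3.1. Appendix C derives Theorems 3.2 and 3.4 from a descent principle, which is proved in Appendix D. Appendix E proves Theorem 4.1.

## A Properties of the Networks

**Lemma A.1 (Regularity).** Let $R\ge2$ and $\|x\|\le1$. On the ball $\|\theta\|\le R$ the following hold.

1. The function $\theta\mapsto h_\theta(x)$ is $R^C$-Lipschitz.
2. If $q=2$, every minibatch gradient has norm at most $R^C$, and $\nabla f$ is $R^C$-Lipschitz.
3. If $q=2$, then $\nabla_{w_j}f$ is $(\gamma+R^Co_j)$-Lipschitz in $w_j$. Here $o_j$ is the norm of the outgoing weights of neuron $j$ of the first layer.

*Proof.* The network is a composition of a bounded number of sums, bilinear maps of norm one, and coordinatewise maps $\psi$. We have $\|\psi(z)\|\le\|z\|^q$. For $q=1$ the map $\psi$ is 1-Lipschitz. For $q=2$ its derivative $\operatorname{diag}(2z_+)$ has operator norm at most $2\|z\|$ and is 2-Lipschitz. None of these bounds depends on the dimension. The chain rule and $|\ell'|,|\ell''|\le1$ give the first two claims.

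The vector $w_j$ enters $h_\theta(x)$ only through the product of the scalar $\psi(\langle w_j,x\rangle)$ with the outgoing weights of neuron $j$. So $\nabla_{w_j}h_\theta(x)$ is bounded by $R^Co_j$ and is $R^Co_j$-Lipschitz in $w_j$. The third claim follows. ∎

Define
$$r_i=y_ih_\theta(x_i),\qquad p_i=-\ell'(r_i)\in(0,1),\qquad M=\operatorname{avg}p_i .$$
Let $D$ be the diagonal matrix with entry $L-q$ on the weights $a$ and entry $1$ elsewhere. Its diagonal entries lie in $[1,L]$, and $h_{e^{sD}\theta}=e^{Ls}h_\theta$. Therefore, even when $q=1$,
$$\dot f(\theta):=\frac{d}{ds}f(e^{sD}\theta)\Big|_{s=0}=\gamma\langle\theta,D\theta\rangle-L\operatorname{avg}p_ir_i .$$

**Lemma A.2 (Scaling).** For every $\theta$,
$$\gamma\|\theta\|^2\le\gamma\langle\theta,D\theta\rangle=\dot f(\theta)+L\operatorname{avg}p_ir_i\le\dot f(\theta)+L, \tag{A.1}$$
$$2f(\theta)\le L\big(M\log(1/\gamma)+\gamma\big)+\dot f(\theta). \tag{A.2}$$
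If $q=2$, then also
$$\frac\gamma2\|\theta\|^2\le L\operatorname{avg}p_ir_i+\frac{L^2\|\nabla f(\theta)\|^2}{2\gamma}, \tag{A.3}$$
$$f(\theta)\le L\big(M\log(1/\gamma)+\gamma\big)+\frac{L^2\|\nabla f(\theta)\|^2}{2\gamma}. \tag{A.4}$$

*Proof.* Inequality (A.1) holds because $r/(1+e^r)\le1$. For $p=1/(1+e^r)$,
$$\ell(r)+pr=-p\log p-(1-p)\log(1-p)\le p\log(e/p)\le p\log(1/\gamma)+\gamma .$$
The last step is the inequality $\log(\gamma/p)\le\gamma/p-1$. Since $L\ge2$, (A.1) gives $2f\le L\operatorname{avg}(\ell(r_i)+p_ir_i)+\dot f$, and (A.2) follows.

For $q=2$ we have $\dot f=\langle\nabla f,D\theta\rangle\le\frac\gamma2\|\theta\|^2+L^2\|\nabla f\|^2/(2\gamma)$. Substitute this into (A.1) and (A.2), and use $\frac\gamma2\|\theta\|^2\le f$. ∎

**Lemma A.3 (Uniform convergence).** Let $R\ge1$ and let $\phi$ be 1-Lipschitz. With probability at least $1-\delta$,
$$\sup_{\|\theta\|\le R}\big|\operatorname{avg}\phi(y_ih_\theta(x_i))-\mathbf E\,\phi(yh_\theta(x))\big|\le CR^L\sqrt{\log(2/\delta)/n}.$$
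In particular, let $Q\ge1$ and $\gamma\le n^{-1/2}$. With probability at least $1-\delta$, every $\theta$ with $f(\theta)\le\gamma Q$ satisfies $\operatorname{err}(\theta)\le CQ^{L/2}\sqrt{\log(2/\delta)/n}$.

*Proof.* We use the peeling argument of [17]. Let $\mathcal F_l$ be the class of functions $\langle u,z_l\rangle$ in which $u,W_1,\dots,W_l$ all have norm at most one. These functions are bounded by one, and $\mathcal F_0$ has Rademacher complexity at most $n^{-1/2}$.

The rows of $W_l$ satisfy $\sum_j|u_j|\|W_{l,j}\|^q\le1$. Hence $\mathcal F_l$ lies in the absolutely convex hull of $\psi\circ\mathcal F_{l-1}$. The contraction inequality bounds its complexity by $4^ln^{-1/2}$.

By homogeneity, the networks with $\|\theta\|\le R$ are bounded by $2R^L$ and have complexity at most $2\cdot4^kR^Ln^{-1/2}$. Symmetrization, contraction and McDiarmid's inequality [18] give the first claim.

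For the second claim take $R^2=2Q$. Let $\phi$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Then $\phi\le8\ell$, so its empirical mean is at most $8\gamma Q$. ∎

**Lemma A.4 (Density).** In the isotropic setting, the functions $VG_v$ with $V\ge1$ are uniformly dense in the continuous functions on the input set. If the classes have disjoint compact supports, Assumption 2 holds with $\kappa=\kappa(\mathcal D)>0$.

*Proof.* For a continuous nonpolynomial activation, two-layer networks with biases are uniformly dense in the continuous functions on a compact set [19]. By homogeneity their hidden weights may be taken on the unit sphere. Replace each hidden weight by the uniform distribution on a small cap around it. This changes the function by an arbitrarily small amount, and the resulting signed measure has a bounded density with respect to $\mu$.

For the last claim, approximate within $1$ a continuous function that equals $2y$ on the two supports. Then take $\kappa=1/V$. ∎

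## B Proof of Theorem 3.1

Let $\theta$ be a $\rho$-wide minimum. Then $\dot f(\theta)=0$, so $\|\theta\|^2\le L/\gamma$ by (A.1). Put
$$\epsilon=\tfrac12\kappa_*(\rho/2)^L .$$
Since $\kappa_*\le1$, we have $\epsilon\le1/8$.

Form $\lfloor m/m_*\rfloor$ disjoint groups of neurons, each with $m_*$ neurons in every hidden layer. Each weight is incident to at most two groups. So for some group, the incident weights have squared norm at most $2\|\theta\|^2/\lfloor m/m_*\rfloor$. Set these weights to zero and call the result $\theta^-$. By Lemma A.1 and the assumption on $m$,
$$\|\theta-\theta^-\|\le\rho/2,\qquad \max_i|h_\theta(x_i)-h_{\theta^-}(x_i)|\le\epsilon .$$

Now place $(\rho/2)\theta^*$ on the emptied group and call the result $\theta'$. The group is not connected to any other hidden neuron. Hence
$$h_{\theta'}=h_{\theta^-}+(\rho/2)^Lh_{\theta^*},\qquad \|\theta'-\theta\|\le\rho,\qquad \|\theta'\|^2\le\|\theta\|^2+\rho^2/4 .$$
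Every training margin has increased by at least $\epsilon$.

For $s\ge0$ we have $|\ell'(r+s)|\ge e^{-s}|\ell'(r)|$. This gives $\ell(r_i+\epsilon)\le\ell(r_i)-\epsilon p_i/2$. Therefore
$$0\le f(\theta')-f(\theta)\le-\frac{\epsilon M}2+\frac{\gamma\rho^2}8,$$
that is, $M\le2^{L-1}\gamma\rho^{2-L}/\kappa_*$. Inequality (A.2) now gives $f(\theta)\le\gamma Q$, and Lemma A.3 gives the bound on the test error. ∎

## C Proof of Theorems 3.2 and 3.4

Fix the sample, a function $v$, and $\kappa\in(0,1]$. No margin is assumed yet. For a constant $C_1=C_1(\alpha)$ determined in Appendix D, let $\mathcal S$ be the set of $\theta$ such that
$$\|\nabla f(\theta)\|^2\le C_1\gamma^2N,\qquad \operatorname{avg}\,p_i\Big(y_iG_v(x_i)-\frac\kappa2\Big)\le\frac{C_1\gamma N^{1/4}}b. \tag{C.1}$$
Points of $\mathcal S$ are nearly stationary, both in parameter space and in the direction $G_v$ of function space. We use the convention $\sup\emptyset=0$.

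**Proposition C.1 (Descent principle).** Under (3.1), with probability at least $1-1/\Gamma$,
$$\max_{t\in\mathcal T}f(\theta_t)\le\sup_{\mathcal S}f+C\gamma\sqrt N .$$

*Proof of Theorem 3.2.* Under Assumption 2, (C.1) gives $M\le2C_1\gamma N^{1/4}/(\kappa b)$ on $\mathcal S$. By (3.1), $\kappa^{-1}\log(1/\gamma)\le\sqrt N$. Hence (A.4) yields
$$\sup_{\mathcal S}f\le C\gamma\big(N^{3/4}/b+1+N\big)\le C\gamma N/b .$$
Apply Proposition C.1 and Lemma A.3. ∎

*Proof of Theorem 3.4.* For large $n$, (3.1) holds with $\kappa=(C_0/\log n)^{1/4}$, which tends to zero. Also $\gamma N\to0$.

Fix $\delta\in(0,1)$. The value $\mathcal R^*\le\log2$ is approached by bounded measurable functions, and $\mathcal R$ is 1-Lipschitz in $L^1$. So $\mathcal R^*$ is also approached by continuous functions. By Lemma A.4 there are $V$ and $v$, independent of $n$, with $\mathcal R(VG_v)\le\mathcal R^*+\delta$.

For $\theta\in\mathcal S$, convexity of $\ell$ gives
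$$\widehat{\mathcal R}(h_\theta)+\operatorname{avg}p_ir_i\le\widehat{\mathcal R}(VG_v)+V\operatorname{avg}p_iy_iG_v(x_i)\le\widehat{\mathcal R}(VG_v)+V\big(\kappa/2+C_1\gamma N^{1/4}\big).$$
Combine this with (A.3) and the law of large numbers. With probability tending to one,
$$\widehat{\mathcal R}(h_\theta)+\frac{\gamma}{2L}\|\theta\|^2\le\mathcal R^*+3\delta\qquad\text{for all }\theta\in\mathcal S. \tag{C.2}$$

Since $\gamma^{-L/2}=n^{1/4}$, Lemma A.3 shows that, with probability tending to one, $|\widehat{\mathcal R}(h_\theta)-\mathcal R(h_\theta)|\le\delta$ on the ball $\|\theta\|^2\le20L/\gamma$. By (C.2), this ball contains $\mathcal S$. So $\widehat{\mathcal R}(h_\theta)\ge\mathcal R^*-\delta$ on $\mathcal S$, and (C.2) gives $\frac\gamma2\|\theta\|^2\le4L\delta$ there. Thus $\sup_{\mathcal S}f\le\mathcal R^*+(4L+3)\delta$.

By Proposition C.1, with probability tending to one, $f(\theta_t)\le\mathcal R^*+(4L+4)\delta$ for all $t\in\mathcal T$. These iterates lie in the same ball, so $\mathcal R(h_{\theta_t})\le\mathcal R^*+(4L+5)\delta$. Since $\delta$ was arbitrary, the theorem follows. ∎

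## D Proof of Proposition C.1

The constants $C$ below do not depend on $C_0$, which is chosen last. By (3.1), $\Gamma\ge N\ge C_0$.

### D.1 One step and the initial phase

Let $S_t=\min(\eta\sigma Z_t,b)$. We call step $t$ a *big jump* if $S_t=b$. This has probability $\pi=N\eta\gamma=(\eta\sigma/b)^\alpha$. With $A=2/(2-\alpha)$,
$$\mathbf ES_t^2\le\int_0^b2s\,(\eta\sigma/s)^\alpha\,ds=Ab^2\pi. \tag{D.1}$$

Write the update as
$$\theta_{t+1}=\theta_t+S_tE_{j_t}\omega_t-\eta g_t+e_t. \tag{D.2}$$
Since $\varphi_b$ is 1-Lipschitz, $\|e_t-\eta g_t\|\le\eta\|g_t\|$. Suppose $\eta\|g_t\|\le b/2$. Then no clipping occurs unless $S_t>b/2$, and so
$$\|e_t\|\le4\eta\|g_t\|S_t/b. \tag{D.3}$$
The condition $\eta\|g_t\|\le b/2$ holds before each stopping time used below, by Lemma A.1 and (3.1). We write $\mathbf E_t$ for the conditional expectation given the draws before step $t$.

**Lemma D.1.** $\mathbf P(\|\theta_{t_1}\|>\Gamma^2)\le\Gamma^{-2}$.

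*Proof.* Put $R_0=\Gamma+\|\theta_0\|$ and $U_t=\langle\theta_t,D\theta_t\rangle$. Let $\vartheta_0$ be the first time that $\|\theta_t\|>R_0^3$. For $t<\vartheta_0$, symmetry of $\mu$, (A.1) and (D.1)–(D.3) give
$$\mathbf E_tU_{t+1}\le U_t-2\eta\dot f(\theta_t)+2LA\pi+R_0^C\eta^{3/2}\le(1-2\eta\gamma)U_t+C\eta\gamma\Gamma .$$
Iterating gives $\mathbf E[U_{t_1};\vartheta_0\ge t_1]\le C\Gamma$. Dropping the contraction factor gives $\mathbf EU_{t_1\wedge\vartheta_0}\le CR_0^2$. By Markov's inequality, the probability in question is at most $C\Gamma^{-3}+CR_0^{-4}\le\Gamma^{-2}$. ∎

By the Markov property we may restart the clock at $t_1$ and assume $\|\theta_0\|\le\Gamma^2$. Then
$$f(\theta_0)\le F:=\Gamma^{2L+1}.$$
Let $\vartheta$ be the first time that $f(\theta_t)>2F$. For $t<\vartheta$ we have $\|\theta_t\|^2\le4F/\gamma$. Each step has length at most one, so every factor $R^C$ in Lemma A.1 is at most $\Gamma^C$ up to time $\vartheta$.

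### D.2 Windows and a good event

Set
$$K=\Big\lfloor\sqrt{\frac N{384A}}\Big\rfloor,\qquad B=\Big\lceil\frac{2K}\pi\Big\rceil,\qquad \Delta=16AK\gamma b^2,\qquad \epsilon=\frac{\gamma b^2}{10K}.$$
Then $2K\le B\pi\le3K$. It follows that
$$2\eta B\Delta\le\frac{b^2}4,\qquad \frac{\Delta}{\eta B}\le8AN\gamma^2b^2,\qquad 2\eta B\le\frac1\gamma. \tag{D.4}$$
By (3.1), $K\kappa^2\ge C^{-1}\sqrt{C_0}\log\Gamma$.

Cover $[0,\Gamma T]$ by consecutive *windows* of $2B$ steps, and let $T'$ be the end of the last window. The quantities $\eta T'$, $\pi T'$, $1/\epsilon$ and the number of windows are all at most $\Gamma^C$.

**Lemma D.2.** With probability at least $1-\Gamma^{-2}$, the following all hold.

**(G1)** Every window has $\sum S_t^2\le12AKb^2$ and has at least $K$ big jumps in its first half. The directions $\omega^1,\dots,\omega^K$ of the first $K$ of these satisfy
$$\max_i\Big|\frac1K\sum_{l=1}^Kv(\omega^l)\psi(\langle\omega^l,x_i\rangle)-G_v(x_i)\Big|\le\frac\kappa4 .$$

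**(G2)** For $s\le t\le T'\wedge\vartheta$,
$$f(\theta_t)\le f(\theta_s)-\eta\sum_{u=s}^{t-1}\|\nabla f(\theta_u)\|^2+\frac\gamma2\sum_{u=s}^{t-1}S_u^2+\epsilon .$$

**(G3)** For $s\le t\le T'\wedge\vartheta$,
$$\Big\|\theta_t-\theta_s+\eta\sum_{u=s}^{t-1}\nabla f(\theta_u)-\sum_{u=s}^{t-1}S_uE_{j_u}\omega_u\Big\|\le\epsilon .$$

**(G4)** Suppose step $s<T'\wedge\vartheta$ is a big jump, and let $j=j_s$. Then $\|(a_j,w_j)\|\le\epsilon$ at $\theta_s$, and
$$\max_{s<t\le T'}\Big\|\sum_{s<u<t}S_u\mathbf 1\{j_u=j\}\,\omega_u\Big\|\le\epsilon .$$

*Proof.* **(G1).** The variables $S_t^2/b^2$ are independent and lie in $[0,1]$. Their sum over a window has mean at most $6AK$. The number of big jumps in half a window is binomial with mean at least $2K$. By Chernoff's bounds, the first two statements fail with probability at most $e^{-2K}+e^{-K/4}$ per window.

Given the $Z_t$, the directions are independent with law $\mu$. By Hoeffding's inequality, the third statement fails with probability at most $2ne^{-K\kappa^2/32}$ per window. For large $C_0$, the sum over all windows is at most $\Gamma^{-3}$.

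**(G2).** Let $t<\vartheta$ and $\theta'=\theta_t+S_tE_{j_t}\omega_t$. Part 3 of Lemma A.1 gives
$$f(\theta')\le f(\theta_t)+S_t\langle\nabla f(\theta_t),E_{j_t}\omega_t\rangle+\tfrac12(\gamma+\Gamma^Co_{j_t})S_t^2 .$$
Part 2 of that lemma and (D.3) give
$$f(\theta_{t+1})\le f(\theta')-\eta\langle\nabla f(\theta_t),g_t\rangle+\Gamma^C(\eta^2+\eta S_t).$$
Adding the two,
$$f(\theta_{t+1})-f(\theta_t)\le-\eta\|\nabla f(\theta_t)\|^2+\frac\gamma2S_t^2+X_t+Y_t,$$
where
$$X_t=\big\langle\nabla f(\theta_t),\,S_tE_{j_t}\omega_t-\eta(g_t-\nabla f(\theta_t))\big\rangle,\qquad Y_t=\Gamma^C(o_{j_t}S_t^2+\eta^2+\eta S_t).$$

We have $\mathbf E_tX_t=0$. Because $j_t$ is uniform,
$$\mathbf E_t\langle\nabla f(\theta_t),E_{j_t}\omega_t\rangle^2\le\frac{\|\nabla f(\theta_t)\|^2}m,\qquad \mathbf E_to_{j_t}\le\frac{\|\theta_t\|}{\sqrt m}.$$
Together with (D.1) and the independence of $S_t$, these give
$$\mathbf E_tX_t^2\le\Gamma^C\eta(m^{-1}+\eta),\qquad \mathbf E_tY_t\le\Gamma^C\eta(m^{-1/2}+\eta^{1/2}).$$
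Apply Doob's inequality to the partial sums of the $X_t$ stopped at $T'\wedge\vartheta$, and Markov's inequality to the stopped sum of the $Y_t$. Both are at most $\epsilon/3$ in absolute value, except with probability $\Gamma^C(m^{-1/2}+\eta^{1/2})$.

**(G3).** By (D.2), the vector in question equals $\sum e_u-\eta\sum(g_u-\nabla f(\theta_u))$. Up to time $T'\wedge\vartheta$, the expected value of $\sum\|e_u\|$ is at most $\Gamma^C\eta^{1/2}$. The second sum is a martingale with second moment at most $\Gamma^C\eta$. The same two inequalities bound the failure probability by $\Gamma^C\eta^{1/2}$.

**(G4).** At a time $s<\vartheta$, at most $\Gamma^C/\epsilon^2$ neurons have $\|(a_j,w_j)\|>\epsilon$. So the first statement fails at step $s$ with probability at most $\pi\Gamma^C/m$.

Given the draws up to and including step $s$, the sum in the second statement is a martingale in $t$. Its second moment is at most $T'A\pi/m$. By Doob's inequality, this statement also fails at step $s$ with probability at most $\pi\Gamma^C/m$. Summing over $s<T'$ gives $\Gamma^C/m$.

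By (3.1), the total failure probability is at most $\Gamma^{-2}$ when $C_0$ is large. ∎

The rest of the argument is deterministic on this event.

### D.3 A window with little dissipation visits $\mathcal S$

**Lemma D.3.** Let $[s,s+2B)$ be a window with $s+2B\le\vartheta$. Suppose that
$$\eta\sum_{u=s}^{s+2B-1}\|\nabla f(\theta_u)\|^2\le\Delta .$$
Then $\theta_t\in\mathcal S$ for some $t$ in the window.

*Proof.* By (D.4), some $t$ in the second half of the window satisfies
$$\|\nabla f(\theta_t)\|^2\le8AN\gamma^2b^2. \tag{D.5}$$
All weights below are evaluated at $\theta_t$.

Let the first $K$ big jumps of the window occur at times $s_l$, on neurons $j(l)$, in directions $\omega^l$. These neurons are distinct: a second big jump on the same neuron would change the sum in (G4) by $b>2\epsilon$.

Put $d_l=\|(a_{j(l)},w_{j(l)})-(0,b\omega^l)\|$, and let $\nabla_l$ denote the gradient in $(a_{j(l)},w_{j(l)})$. By (G3) and (G4),
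$$d_l\le\eta\sum_{u=s_l}^{t-1}\|\nabla_lf(\theta_u)\|+3\epsilon .$$
Since the neurons are distinct, the Cauchy–Schwarz inequality and (D.4) give
$$\Big(\sum_ld_l^2\Big)^{1/2}\le\sqrt{2\eta B\Delta}+3\epsilon\sqrt K\le b. \tag{D.6}$$

Define
$$\widehat G(x)=\frac1{Kb^2}\sum_lv(\omega^l)\,\psi(\langle w_{j(l)},x\rangle).$$
By (D.6), $\|w_{j(l)}\|\le2b$. Hence $|\psi(\langle w_{j(l)},x_i\rangle)-b^2\psi(\langle\omega^l,x_i\rangle)|\le3bd_l$. With (G1) and (D.6), this gives
$$\max_i|\widehat G(x_i)-G_v(x_i)|\le\frac\kappa4+\frac3{\sqrt K}\le\frac\kappa2. \tag{D.7}$$

The first layer is connected directly to the output, so
$$\frac{\partial f}{\partial a_j}=\gamma a_j-\operatorname{avg}p_iy_i\psi(\langle w_j,x_i\rangle).$$
Using (D.5), (D.6) and the definition of $K$, we obtain
$$\operatorname{avg}p_iy_i\widehat G(x_i)=\frac1{Kb^2}\sum_lv(\omega^l)\Big(\gamma a_{j(l)}-\frac{\partial f}{\partial a_{j(l)}}\Big)\le\frac{\gamma b+\|\nabla f(\theta_t)\|}{\sqrt K\,b^2}\le\frac{C_1\gamma N^{1/4}}b$$
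for a constant $C_1\ge8A$ that depends only on $\alpha$. Together with (D.5) and (D.7), this is (C.1). ∎

### D.4 Conclusion

Let $F_*=\sup_{\mathcal S}f$. By (A.4), (C.1) and $M\le1$, we have $F_*\le C\Gamma$. Hence $F_*+\Delta\le F$.

Consider a window $[s,s+2B)$ with $s<\vartheta$ and $f(\theta_s)\le F$. By (G1), the last two terms of (G2) add up to at most $\Delta/2$ over any part of the window. So $f(\theta_t)\le f(\theta_s)+\Delta/2\le2F$ for $s\le t\le(s+2B)\wedge\vartheta$. It follows that $\vartheta>s+2B$.

If the dissipation in the window exceeds $\Delta$, then (G2) gives $f(\theta_{s+2B})\le f(\theta_s)-\Delta/2$. Otherwise Lemma D.3 provides a time at which $f\le F_*$, and we apply (G2) from that time. In both cases,
$$f(\theta_{s+2B})\le\max\{f(\theta_s)-\Delta/2,\ F_*+\Delta/2\}\le F .$$
By induction this holds for every window.

After $\lceil2F/\Delta\rceil$ windows, we therefore have $f(\theta_t)\le F_*+\Delta$ at all times up to $T'$. By (D.4), these windows last at most $(F\Gamma^3+1)\Gamma/\eta\le T$ steps. Finally $\Delta\le C\gamma\sqrt N$, and the events in Lemmas D.1 and D.2 fail with total probability at most $2\Gamma^{-2}\le1/\Gamma$. ∎

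## E Proof of Theorem 4.1

With probability tending to one, the training tags are distinct and each of the four values of $\mathsf s$ occurs at least $n/5$ times. We work on this event. Write $\theta^{(j)}=(a_j,w_j)$. The output of neuron $j$ is at most $\|\theta^{(j)}\|^3$ in absolute value, and its gradient has norm at most $2\|\theta^{(j)}\|^2$.

**A fact about two neurons.** Consider a two-neuron network whose weights vanish on all tags absent from the sample. We claim that, on inputs with such a tag, $yh(x)\le0$ for at least two of the four values of $\mathsf s$.

This is clear unless the two output weights have opposite signs. In that case the positive neuron is inactive on one of $\pm e_1$, and the negative neuron is inactive on one of $\pm e_2$. This proves the claim. Hence
$$\mathbf P_{\mathcal D}(yh(x)\le0)\ge\tfrac12(1-n^{-2}). \tag{E.1}$$

**Part 1.** Let $\theta^\circ$ minimize $f$ among networks in which only the first two neurons are nonzero. It exists because $f$ is coercive. Its weights vanish on absent tags, since those weights affect only the penalty. So (E.1) applies to it.

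To bound $f(\theta^\circ)$, give the first neuron weight $\sqrt2$ on the tags of the positive examples, and give the second neuron weight $\sqrt2$ on the tags of the negative examples. Use output weights $\pm2\log n$. For large $n$ this gives
$$f(\theta^\circ)\le n^{-2}+n^{-3}(n+4\log^2n)<\frac{\log2}n .$$
Hence every training margin of $\theta^\circ$ is positive.

Now let $\|\theta-\theta^\circ\|\le\min\{1,\gamma/(2f(\theta^\circ))\}$, and put $\beta^2=\sum_{j>2}\|\theta^{(j)}\|^2$. The neurons $j>2$ change each margin by at most $\beta^3\le1$. Since $|\ell'|\le\ell$, we have $\ell(r+s)\ge(1-|s|)\ell(r)$. By the minimality of $\theta^\circ$ among two-neuron networks,
$$f(\theta)\ge(1-\beta^3)f(\theta^\circ)+\frac\gamma2\beta^2\ge f(\theta^\circ).$$
So $\theta^\circ$ is a local minimum of the full network, with the width stated after the theorem.

**Part 2.** Under (4.1), the weights on absent tags remain zero. For $j>2$, let $\xi_t^{(j)}$ be the noise received by neuron $j$. Define $O_0=0$ and $O_{t+1}=(1-\eta\gamma)O_t+\xi_t^{(j)}$. The vector $O_t$ is centered Gaussian, and (D.1) gives $\mathbf E\|O_t\|^2\le\lambda AN/m$.

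By Jensen's inequality, every nonzero centered Gaussian vector $O$ satisfies $\mathbf E\exp\big(\|O\|^2/(4\mathbf E\|O\|^2)\big)\le\sqrt2$. With $\epsilon=m^{-1/3}/2$, it follows for large $n$ that
$$\mathbf P(\|O_t\|>\epsilon)\le2\exp(-m^{1/6}).$$
By a union bound, with probability tending to one, $\|O_t\|\le\epsilon$ for all $j>2$ and all $t\le\exp(m^{1/7})$.

On this event, $\|\tilde\theta_t^{(j)}-O_t\|\le\epsilon$ at all these times, by induction. Indeed, the difference is zero at time $0$. If the bound holds at time $t$, then
$$\|\tilde\theta_{t+1}^{(j)}-O_{t+1}\|\le(1-\eta\gamma)\epsilon+2\eta(2\epsilon)^2\le\epsilon,$$
because $8\epsilon\le\gamma$. The neurons $j>2$ therefore contribute at most $m(2\epsilon)^3=1$ to the output. Applying (E.1) to the first two neurons gives $\operatorname{err}(\tilde\theta_t)\ge\frac12-n^{-2}$.

**Part 3.** Set $v(x_l)=y_l$ and $v(-x_l)=0$. The inner product $\langle x_l,x_i\rangle$ is at least $1/2$ when the two examples have the same value of $\mathsf s$, and it is at most $0$ otherwise. Hence
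$$y_iG_v(x_i)\ge\frac1{2n}\cdot\frac n5\cdot\frac14=\frac1{40}.$$
So Assumption 2 holds with $\kappa=1/40$. By (A.1), $\|\theta^\circ\|^2\le3/\gamma$, so (3.1) holds when the exponent in $m=n^C$ is large enough. Theorem 3.2 with $L=3$ and $\delta=1/n$ completes the proof. ∎
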